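\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\Reg}{\mathbb{E}[\mathrm{Reg}(T)]}
\newcommand{\setC}{\mathcal{C}}
\newcommand{\setX}{\mathcal{X}}
\newcommand{\bmx}{\mathbf{x}}
\newcommand{\bme}{\mathbf{e}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\Tran}{\mathrm{T}}

\title{A Short Proof of the Regret Bound for\\ Asynchronous Multi Agent Active Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Active search asks how to find hidden targets with few adaptively chosen measurements. The main theorem of Ghods, Banerjee and Schneider states that $g$ agents who search for one target by asynchronous Thompson Sampling have nearly the regret of a single agent. We give a half-page proof, which charges each wrong guess to the report that refutes it. The proof treats all schedules and horizons at once and avoids two incorrect steps in the original argument. It also gives a stronger bound: asynchrony adds at most $2(g-1)$ to the expected regret, and this constant is best possible. We derive the single agent bounds of the same paper directly as well.
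\end{abstract}

\section{Introduction}

In active search, robots (agents) look for targets such as leaks or survivors, and use past measurements to decide where to sense next \cite{ma}. Ghods, Banerjee and Schneider \cite{gbs} proposed doing this without a central coordinator: whenever an agent is free, it runs Thompson Sampling (TS) on the measurements reported so far. They support the proposal with two theorems for a single target. Their Theorem~1 compares two priors for one agent. Their Theorem~2, the main guarantee for the asynchronous setting, bounds the regret of $g$ agents.

The difficulty in Theorem~2 is that agents repeat each other's work, and do so more often as the search narrows. The argument in \cite{gbs} estimates, for each round, the probability that the target has been reported. It singles out a worst case schedule, computes a product formula for that schedule in two regimes, sums over rounds, and truncates the sum by a separate argument.

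We sum over the reports that bring new information instead. A report that arrives when $m$ of the $n$ locations remain refutes each other running task with probability at most $2/m$. The search gets that far with probability at most $m/n$. The factors of $m$ cancel, and the theorem follows.

\subsection{Contributions}
\begin{itemize}
\item We prove Theorem~2 of \cite{gbs}, in a stronger form, with one union bound and one telescoping product. There is no comparison of schedules, no case distinction on the horizon, and no appeal to outside results.
\item The proof repairs the original argument, whose key lemma and truncation step are incorrect as stated (Remark~\ref{rem:gap}). It also gives the sharp additive cost of asynchrony (Remark~\ref{rem:sharp}).
\item We obtain Theorem~1 of \cite{gbs} by applying the Cauchy--Schwarz inequality to the exact regret.
\end{itemize}

\subsection{Related Work}

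The closest work is \cite{gbs}, which is the source of the model, the algorithms, the single agent regret computations and the bounds we reprove. A conference version appeared as \cite{gbs2}. Our numbering and our comments on the proofs refer to the arXiv version. We know of no other proof of the multi agent bound.

Asynchronous parallel TS was analyzed by Kandasamy et al.\ \cite{kand} for Gaussian process priors. For stochastic bandits with delays, Joulani et al.\ \cite{joulani} obtain an additive penalty governed by the number of outstanding observations, and Wu and Wager \cite{wu} analyze TS itself. Sellke and Valiant \cite{sv} show that TS makes at most twice the optimal expected number of mistakes. Our regret also counts mistakes, but their theorem assumes independent arms and immediate feedback, and neither holds here.

In distributed computing, Georgiou et al.\ \cite{grs} study the rule of picking a uniformly random job among those not known to be done. There every job must be completed, whereas a search stops at the target. Charging wasted work to steps that make progress is a standard device of amortized analysis, and we claim only its use in this problem.

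Lastly, \cite{gbs} derives Theorem~1 from the information ratio bound of Russo and Van Roy \cite{rvr}. We do not invoke that bound, but the idea of using Cauchy--Schwarz with telescoping entropies as weights is theirs.

\paragraph{Notation}
The vector $\bme_i$ is the $i$th standard basis vector of $\mathbb{R}^n$. Logarithms are natural unless a base is shown. The binary entropy is $h(p)=-p\log p-(1-p)\log(1-p)$, so $0\le h\le\log 2$.

\section{Problem Formulation: Active Search for a 1-sparse Signal}\label{sec:model}

We use the model in which the theorems of \cite{gbs} are proved (Appendices D and E there). A grid has $n\ge2$ cells, and the signal is $\bbeta=\bme_I$ for a uniformly random target cell $I$. The action set $\setX$ consists of the region sensing vectors, which equal $1/\sqrt{L}$ on a rectangle of $L$ cells and vanish elsewhere. Counting single cells and adjacent pairs gives $|\setX|\ge 2n-1$. Action $\bmx$ reveals $\bmx^\Tran\bbeta$ without noise and earns $(\bmx^\Tran\bbeta)^2$. The best action $\bme_I$ earns $1$, so the regret of $T$ actions is
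\[
\mathrm{Reg}(T)=\sum_{t=1}^T\bigl(1-(\bmx_t^\Tran\bbeta)^2\bigr).
\]
Throughout, $N=\min\{T,n-1\}$.

\paragraph{Multi Agent Setting}
Task $t$ chooses $\bmx_t$ when it starts. When it finishes, it \emph{reports} the action and its outcome to all agents. A \emph{schedule} for $g$ agents is an ordering of the starts and finishes of tasks $1,\dots,T$ in which at most $g$ tasks are running at any time. We let all $T$ tasks finish, since reports after the last start do not affect the regret. As in \cite[Appendix E]{gbs}, the schedule is arbitrary but fixed. Random durations that are independent of the target and of the agents' draws are covered by conditioning on them.

\section{Asynchronous Thompson Sampling with a 1-sparse Prior}

Call a cell a \emph{candidate} if it could be the target given the reports so far, and let $\setC$ be the current set of candidates. The posterior of $I$ is uniform on $\setC$, and the best action for a sampled signal $\bme_j$ is $\bme_j$. Hence TS is Algorithm~\ref{alg:ts}, and its regret is the number of tasks whose guess $J_t$ differs from $I$.

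\begin{algorithm}[h]
\caption{Asynchronous TS with a 1-sparse prior \cite{gbs}}\label{alg:ts}
\begin{algorithmic}
\STATE \textbf{Set:} $\setC=\{1,\dots,n\}$
\STATE \textbf{When task $t$ starts:} let $\setC_t=\setC$; draw $J_t$ uniformly from $\setC_t$ with fresh randomness; sense $\bme_{J_t}$
\STATE \textbf{When task $t$ reports:} replace $\setC$ by $\{J_t\}$ if $J_t=I$ (a \emph{hit}), and by $\setC\setminus\{J_t\}$ otherwise (a \emph{miss})
\end{algorithmic}
\end{algorithm}

A single agent tries the cells in a uniformly random order until it hits, and then stays. Its task $t$ misses exactly when $I$ is not among the first $t$ cells of that order. Thus for $g=1$,
\begin{equation}\label{eq:exact}
\Reg=\sum_{t=1}^{N}\frac{n-t}{n}.
\end{equation}

\paragraph{Block Sparse Prior}
The second single agent algorithm analyzed in \cite[Appendix D]{gbs} takes $n$ to be a power of two and uses block length $L_t=n/2^t$. At step $t\le\log_2 n$ the candidates form a block of $2L_t$ cells, and the agent senses one of its two halves. After these steps the target is known, and the agent senses it from then on.

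\section{Theoretical Bounds for the Sparse Model}

We keep the numbering of \cite{gbs}. The first theorem concerns one agent and is proved in Appendix~\ref{app:one}.

\begin{thm}\label{thm:one}
Single agent TS satisfies
\begin{align}
\text{1-sparse prior:}\quad
\Reg&\le\Biggl(\log|\setX|\sum_{t=1}^{N}
\frac{\bigl(1-\frac tn\bigr)\bigl(1-\frac1{n-t+1}\bigr)}{h\bigl(\frac1{n-t}\bigr)}\Biggr)^{1/2},\label{eq:point}\\
\text{1-block sparse prior:}\quad
\Reg&\le\Biggl(\frac{\log|\setX|}{\log 2}\sum_{t=1}^{\min\{T,\log_2 n\}}
\Bigl(1-\frac{1}{n-\sum_{u=1}^{t-1}n/2^{u}}\Bigr)^2\Biggr)^{1/2}.\label{eq:block}
\end{align}
Inequality \eqref{eq:point} also holds with $h(\frac1{n-t+1})$ in the denominator, and then even with $\log n$ in place of $\log|\setX|$.
\end{thm}

Inequality \eqref{eq:point} is the form stated in \cite{gbs}. Its right side is infinite when $T\ge n-1$, because $h(1)=0$. The variant with $h(\frac1{n-t+1})$ is always finite and appears in the course of their proof, so we cover both.

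The main theorem is proved in Appendix~\ref{app:two}, independently of Theorem~\ref{thm:one}.

\begin{thm}\label{thm:two}
For all $T,g\ge1$ and every schedule, Algorithm~\ref{alg:ts} satisfies
\begin{align}
\text{single agent:}\quad \Reg&=T_n-\frac{T_n(T_n+1)}{2n},&&T_n=\min\{T,n\},\label{eq:single}\\
\text{$g$ agents:}\quad \Reg&\le\sum_{k=1}^{N}\frac{n-k+2(g-1)}{n}\label{eq:new}\\
&\le T_n-\frac{T_n(T_n+1)}{2n}+\frac{T_n(2g-1)}{n},&&T_n=\min\{T,n+g\}.\label{eq:old}
\end{align}
\end{thm}

Statements \eqref{eq:single} and \eqref{eq:old} are Theorem~2 of \cite{gbs}. By \eqref{eq:exact}, the stronger bound \eqref{eq:new} says that $g$ agents exceed the single agent regret by at most $2(g-1)N/n\le 2(g-1)$. The following remarks are justified in Appendix~\ref{app:extra} and are not used in the proofs.

\begin{rem}\label{rem:gap}
Lemma~1 of \cite{gbs} is false as stated. So is the claim, used there to truncate the sum, that the target is certainly found within $n+g$ actions.
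\end{rem}

\begin{rem}\label{rem:sharp}
The constant $2(g-1)$ cannot be lowered. If the agents report in turn and $T\ge gn$, the excess over \eqref{eq:exact} tends to $2(g-1)$ as $n\to\infty$ with $g$ fixed.
\end{rem}

\begin{rem}\label{rem:adaptive}
Some independence assumption on the schedule is necessary: \eqref{eq:old} fails if hits may be delayed selectively.
\end{rem}

\section{Conclusions}

Counting wrong guesses at the moment they are refuted gives a short proof of the multi agent regret bound. It also explains the constant. Each additional agent costs at most one expected mistake by duplicating another agent's miss, and at most one by being elsewhere when the target is reported. Whether a similar accounting works with noise or several targets is a question for future work.

\appendix

\section{Proof for Theorem~\ref{thm:one}}\label{app:one}

\subsection*{1-sparse Prior}
Write $m=n-t$, so that $m$ runs from $n-N$ to $n-1$. By \eqref{eq:exact} and Cauchy--Schwarz, any positive weights $w_m$ satisfy
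\[
\Reg^2\le\Bigl(\frac1n\sum_m w_m\Bigr)\Bigl(\sum_m\frac{m^2}{n\,w_m}\Bigr).
\]
For \eqref{eq:point} we may assume $T\le n-2$, so $m\ge2$. With $w_m=(m+1)h(1/m)$, the second factor is the sum in \eqref{eq:point}. The terms $m\,h(1/m)=m\log m-(m-1)\log(m-1)$ telescope and $h\le\log2$, so
\[
\sum_m w_m\le(n-1)\log(n-1)+n\log2\le n\log(2n-2)\le n\log|\setX|.
\]
For the variant, with any $T$, take $w_m=(m+1)h(\frac1{m+1})$. The same telescoping gives $\sum_m w_m\le n\log n$.

\subsection*{Block Sparse Prior}
At step $t\le\log_2n$ there are $m_t=n/2^{t-1}=n-\sum_{u<t}n/2^u$ candidates. The sensed half contains the target with probability $1/2$, and then earns $2/m_t$. Later steps have no regret, so
\[
\Reg=\sum_{t=1}^{\min\{T,\log_2n\}}\Bigl(1-\frac1{m_t}\Bigr).
\]
This sum has at most $\log|\setX|/\log2$ terms, and Cauchy--Schwarz gives \eqref{eq:block}. \qed

\section{Proof for Theorem~\ref{thm:two}}\label{app:two}

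\subsection*{Single Agent}
Summing \eqref{eq:exact} gives \eqref{eq:single}, since a term with $t=n$ is zero.

\subsection*{Multi Agent}
We need one observation, checked in Appendix~\ref{app:lem}.

\begin{lem}\label{lem:ind}
At any fixed point of the schedule, given the reports so far, the target and the guesses of the running tasks are independent. The target is uniform on $\setC$, and each such guess $J_t$ is uniform on $\setC_t\supseteq\setC$.
\end{lem}

A wrong guess lies in $\setC$ when its task starts, and outside $\setC$ once that task has reported. \emph{Charge} the task to the report that removes its guess from $\setC$. The regret is then the total number of charges, and a report is charged only for its own task and for other running tasks.

Call a report \emph{informative} if it shrinks $\setC$, that is, if its cell is a candidate and $|\setC|\ge2$. Only informative reports are charged. An informative miss removes one candidate, and no informative report follows a hit. So the $k$th informative report, if there is one, has $k\le N$ and arrives when there are $m=n-k+1$ candidates.

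Condition on this report coming from task $s$, on all earlier reports, and on $J_s=j$. The earlier reports and $j$ already determine whether the report of $s$ is the $k$th informative one. Hence, by Lemma~\ref{lem:ind}, $I$ is still uniform on $\setC$ and every other running guess $J_t$ is still uniform on $\setC_t$. Therefore:
\begin{itemize}
\item Task $s$ is charged exactly when it misses, which has probability $(m-1)/m$.
\item Each of the at most $g-1$ other running tasks $t$ is charged only if $J_t=j$ or $I=j$, which has probability at most $2/m$.
\end{itemize}
A $k$th informative report exists only if the first $k-1$ exist and miss. By the first item, this has probability at most $\frac{n-1}{n}\cdot\frac{n-2}{n-1}\cdots\frac{m}{m+1}=\frac mn$. The expected number of charges to the $k$th informative report is thus at most
\[
\frac mn\Bigl(\frac{m-1}{m}+\frac{2(g-1)}{m}\Bigr)=\frac{n-k+2(g-1)}{n}.
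\]
Summing over $k\le N$ proves \eqref{eq:new}. Finally, the expression in \eqref{eq:old} equals $\sum_{k=1}^{T_n}(n-k+2g-1)/n$. Its terms are nonnegative because $k\le n+g$, and its first $N$ terms exceed those of \eqref{eq:new}. \qed

\subsection{Proof for Lemma~\ref{lem:ind}}\label{app:lem}
Fix a possible sequence of reports up to the given point. It determines $\setC$, and also $\setC_t$ for every task started so far. The probability of these reports together with $I=i$ and $J_t=j_t$ for all running $t$ is
\[
\frac1n\prod_{t\text{ started}}\frac1{|\setC_t|}
\]
if $i\in\setC$ and every $j_t\in\setC_t$, and is zero otherwise. The conditional law is therefore uniform on a product set. Since $\setC$ only shrinks, $\setC_t\supseteq\setC$. \qed

\section{Additional Details on the Remarks}\label{app:extra}

When the agents \emph{report in turn}, tasks $1,\dots,g$ start first, tasks report in numerical order, and task $t>g$ starts right after task $t-g$ reports.

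\subsection*{Remark~\ref{rem:gap}}
For $t=1<g$, Lemma~1 of \cite{gbs} asserts that the empty measurement set contains the optimal action with probability at least $1/n$. For the truncation claim, let two agents report in turn and let $I=n$. With positive probability, tasks $2j-1$ and $2j$ both guess cell $j$ for every $j<n$. Then the first $2n-2$ actions all miss, and $2n-2>n+2$ for $n\ge5$.

\subsection*{Remark~\ref{rem:sharp}}
Let the agents report in turn, with $T\ge gn$. While $|\setC|\ge2$, any $g$ consecutive reports include an informative one: if the first $g-1$ are not, the last guess was drawn from the current $\setC$. So the target is determined within $g(n-1)$ reports. Consequently the $k$th informative report exists with probability exactly $m/n$, and exactly $g-1$ other tasks are running when it arrives.

Each such task $t$ started fewer than $g$ reports earlier, so $|\setC_t|\le m+g$. It is charged precisely when $J_t\in\setC$ and exactly one of $I$ and $J_t$ equals $j$. This has probability $2(m-1)/(m|\setC_t|)$. The excess over \eqref{eq:exact} is therefore at least
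\[
\frac{2(g-1)}{n}\sum_{m=2}^{n}\frac{m-1}{m+g},
\]
which tends to $2(g-1)$ as $n\to\infty$.

\subsection*{Remark~\ref{rem:adaptive}}
Run Algorithm~\ref{alg:ts} with $g=2$ and $T\ge n+2$. Hold back the second agent's first report, and let the first agent search until it guesses the target. Say this takes $K$ guesses, so that $K$ is uniform on $\{1,\dots,n\}$. Now hold back that hit and let the second agent search. By symmetry, it tries each of the $n-K$ remaining wrong cells before the target with probability $1/2$. The expected regret is at least $\mathbb{E}[K-1+(n-K)/2]=3(n-1)/4$, whereas \eqref{eq:old} is $n/2+O(1)$.

\end{document}
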